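\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fX}{\overrightarrow{X}}
\newcommand{\bX}{\overleftarrow{X}}

\title{Sharp Guidance and Sampling Bounds\\ from Cross-Entropy Control}
\author{Claude}
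\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier guidance steers a diffusion model with the gradient of a classifier that was trained only to have small cross-entropy. For bounded data in $\R^d$ and smooth classifiers, Sahu, Banerjee and Wu proved that conditional KL divergence $\varepsilon^2$ gives mean squared guidance error $\widetilde O(d\varepsilon/\pi)$, where $\pi$ is the probability of the target label. For every data distribution, we prove the bound $O(L\varepsilon/\sqrt\pi)+\widetilde O((d+G^2)\varepsilon^2/\pi)$, where $G$ and $L$ measure the gradient and the Laplacian of the predicted log-probability. The leading term is dimension-free, and its optimal constant is $\sqrt2$. Under the earlier smoothness conditions, this identifies the worst-case guidance error as $\Theta((d+\log(1/\pi))\varepsilon/\sqrt\pi)$.

We then show that the sampler is more accurate than its guidance field. For the unmodified DDPM sampler with unit guidance strength and small steps, the classifier contributes only $\widetilde O((d+G^2)\varepsilon^2/\pi)$ to the KL sampling error, with no condition on second derivatives. Under the earlier conditions, this improves $\widetilde O(d\varepsilon)$ to $\widetilde O(d\varepsilon^2)$. Two constructions show that both $d$ and $G^2$ are needed.
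\end{abstract}

\section{Introduction}

Diffusion models produce samples by reversing a noising process \cite{ho,song}. \emph{Classifier guidance} \cite{dn} conditions such a model on a label $y$ by adding $\nabla\log\hat p_s(y\mid x)$ to the score, where $\hat p_s$ is a classifier for data at noise level $s$. Training controls the values of this classifier, but the sampler uses its gradient.

Sahu, Banerjee and Wu \cite{sbw} connected the two. Suppose that the data lie in a ball of radius $R$, that the gradient and Laplacian of $\log\hat p_s(y\mid\cdot)$ obey pointwise and tail bounds, and that the conditional KL divergence is at most $\varepsilon^2\le\pi^2/2$. Their Theorem~3.3 bounds the mean squared error (MSE) of the guidance vector by a constant times
\begin{equation}\label{eq:old}
\frac{\varepsilon}{\sigma_s^2\,\pi}\Big(d+\log\frac{R^2+d}{\sigma_s^2}+\log\frac1\varepsilon+\log\frac1\pi\Big),
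\end{equation}
where $\sigma_s^2$ is the noise variance. They show that the power of $\varepsilon$ is optimal, and they use Girsanov's theorem to obtain a sampling error of order $d\varepsilon$. Unbounded data are left as an open problem. We address two questions.
\begin{enumerate}
\item[Q1] How does the guidance error depend on the dimension, the label probability and the smoothness of the classifier, for arbitrary data?
\item[Q2] The guidance MSE can be as large as the square root of the conditional KL. Must the sampling error be that large too?
\end{enumerate}

\subsection{Our contributions}

\paragraph{The leading term of the guidance error is dimension-free.}
Theorem~\ref{thm:guide} bounds the guidance MSE with no assumption on the data. At order $\varepsilon$, the only smoothness parameter is the $L^2$ norm of the Laplacian of the predicted log-probability. The dimension appears at order $\varepsilon^2$. Under the tail condition of \cite{sbw} alone, \eqref{eq:old} becomes $(d+\log(1/\pi))\varepsilon/(\sigma_s^2\sqrt\pi)$. Theorem~\ref{thm:guide-lb} matches this in every parameter.

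\paragraph{The sampling error is nearly linear in the conditional KL.}
Theorem~\ref{thm:sample} answers Q2 in the negative. It replaces $d\varepsilon$ by $(d+G^2)\varepsilon^2$, up to logarithms and a term that vanishes with the step size. The algorithm is unchanged, and the classifier need not be twice differentiable. A bound on the KL divergence between path measures cannot give this rate, since that divergence contains the full guidance MSE.

\paragraph{The sampling rate is optimal up to logarithms.}
Theorem~\ref{thm:sample-lb} gives sampling error $\Omega(d\varepsilon^2/\pi)$ under all the support and smoothness conditions of \cite{sbw}. It also gives $\Omega(G^2\varepsilon^2/\pi)$ for Gaussian data in any dimension.

\subsection{Related work}

\paragraph{Classifier-guided diffusion models.}
To our knowledge, \eqref{eq:old} is the best previous bound on the guidance error in terms of cross-entropy. An earlier result \cite{ma} passes from values to gradients for densities bounded above and below on a compact set. Other recent work controls gradients by changing the training objective, with a Sobolev penalty \cite{chang,xie} or a penalty on the residual of the backward equation \cite{suchkov}. Our results apply to a given classifier, however it was trained.

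\paragraph{From divergences to score errors.}
When both densities are Gaussian mixtures, a suitably regularized score error is nearly linear in the squared Hellinger distance \cite{jz}. Chen and Wu \cite{cw} sharpen this for light-tailed mixing measures by combining polynomial approximation with a Bernstein inequality. Our proof of Theorem~\ref{thm:guide} joins a low/high frequency split of this kind to the integration by parts in \cite{sbw}. Here only the true posterior has mixture structure, and the split uses the spectrum of the Langevin generator of the target.

\paragraph{Sampling guarantees.}
The change-of-measure analysis of DDPM is developed in \cite{chen,benton}, and we follow it for the score, initialization and discretization errors. Khelifa, Turner and Venkataramanan \cite{ktv} sharpen it by keeping only the gradient part of the score error. The guidance error is already a gradient, so that refinement does not reduce it. The principle that noise averages out oscillating drift errors is known from stability estimates in negative Sobolev norms \cite{gl}. We need a version in KL divergence, for a discrete sampler, with nearly linear dependence on $d$. Our sampling lower bounds adapt stochastic Stokes' drift \cite{jl} and the random codebooks of channel resolvability \cite{hv}. The abrupt collapse of a diffusion onto one of exponentially many data points is studied in \cite{biroli}.

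\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Appendix~\ref{app:main} proves them, using lemmas collected in Appendix~\ref{app:lemmas}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_n$ for the $L^n$ norm of a random variable or vector. The letters $c,C$ denote positive numerical constants, as do the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$. The symbol $\widetilde O$ also hides logarithmic factors.

\subsection{Diffusion models and classifier guidance}
Let $(\fX_0,Y)\sim P_{\rm data}$, with $\fX_0\in\R^d$ and $Y$ in a finite set. Fix a label $y$ with $\pi=P_{\rm data}(y)>0$. The forward process $\dd\fX_s=-\fX_s\,\dd s+\sqrt2\,\dd B'_s$ satisfies
\[
\fX_s=\lambda_s\fX_0+\sigma_sZ,\qquad \lambda_s=e^{-s},\quad \sigma_s^2=1-e^{-2s},
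\]
where $Z\sim\cN(0,I_d)$ is independent of $(\fX_0,Y)$. Let $p_s$ be the density of $\fX_s$, and $q_s$ its density given $Y=y$. Write
\[
h_s(x)=p_s(y\mid x)=\frac{\pi q_s(x)}{p_s(x)},\qquad \hat h_s(x)=\hat p_s(y\mid x)>0,\qquad u_s=\log h_s-\log\hat h_s .
\]
The conditional KL divergence, which is the excess cross-entropy, and the guidance MSE are
\[
\cK(s)=\E_{x\sim p_s}\KL\big(p_s(\cdot\mid x)\,\|\,\hat p_s(\cdot\mid x)\big),\qquad \cE(s)=\E_{q_s}|\nabla u_s|^2 .
\]

Given a grid $0=t_0<\dots<t_N=T-\delta$, put $\tau_k=t_{k+1}-t_k$ and $s_k=T-t_k$. With score estimates $\hat S_k$, the guided DDPM sampler starts from $\hat X_0\sim\cN(0,I_d)$ and sets
\begin{equation}\label{eq:sampler}
\hat X_{k+1}=e^{\tau_k}\hat X_k+2(e^{\tau_k}-1)\big[\hat S_k+\nabla\log\hat h_{s_k}\big](\hat X_k)+\sqrt{e^{2\tau_k}-1}\,Z_k ,
\end{equation}
where the $Z_k$ are independent standard Gaussians. Let $\hat q$ be the law of $\hat X_N$. This is the sampler of \cite{sbw} at guidance strength one, and its target is $q_\delta$.

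\subsection{Measures of classifier smoothness}
For an accuracy $0<\varepsilon\le\sqrt\pi$ and a number $G\ge0$, set
\[
\eta=\varepsilon/\sqrt\pi,\qquad \ell=\log(e/\eta),\qquad H=G^2+d+\log(e/\varepsilon).
\]
Then $\ell\ge1$ and $\ell+\log(1/\pi)\lesssim H$. We measure smoothness by
\[
G(s)=\sigma_s\|\nabla\log\hat h_s\|_{L^{4\ell}(q_s)},\qquad L(s)=\sigma_s^2\|\Delta\log\hat h_s\|_{L^2(q_s)} .
\]
For comparison, \cite[Theorem~3.3]{sbw} requires $\hat h_s\in C^2$ and the following.
\begin{enumerate}
\item[(S1)] $|\fX_0|\le R$ almost surely.
\item[(S2)] $|\nabla\log\hat h_s|\le2\lambda_s\sigma_s^{-2}R$ and $|\Delta\log\hat h_s|\le2\lambda_s^2\sigma_s^{-4}R^2$ everywhere.
\item[(S3)] For all $\epsilon'$ below a numerical threshold, each of $\sigma_s^2|\nabla\log\hat h_s|^2$ and $\sigma_s^2|\Delta\log\hat h_s|$ is at most $C(d+\log(1/\epsilon'))$ with $q_s$-probability at least $1-\epsilon'/\pi$.
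\end{enumerate}
Taking $\epsilon'=\pi e^{-z}$ in (S3) and integrating over $z$ gives
\begin{equation}\label{eq:S3}
G(s)^2\lesssim d+\log(1/\pi)+\ell,\qquad L(s)\lesssim d+\log(1/\pi).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Guidance error for arbitrary data distributions}

\begin{theorem}\label{thm:guide}
Let $P_{\rm data}$ be arbitrary and $s>0$. Suppose that $\hat h_s\in C^2(\R^d)$, $\cK(s)\le\varepsilon^2\le\pi$, $G(s)\le G$ and $L(s)\le L$. Then for every $\alpha\in(0,1]$,
\[
\sigma_s^2\,\cE(s)\le(1+\alpha)\sqrt2\,L\,\frac{\varepsilon}{\sqrt\pi}+\frac{CH\ell^2}{\alpha^2}\,\frac{\varepsilon^2}{\pi}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:guide}.
\end{proof}

\begin{corollary}\label{cor:guide}
If $\hat h_s\in C^2(\R^d)$ satisfies \textup{(S3)} and $\cK(s)\le\varepsilon^2\le\pi$, then
\[
\cE(s)\lesssim\frac{\big(d+\log(1/\pi)\big)\,\varepsilon}{\sigma_s^2\sqrt\pi}.
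\]
\end{corollary}
\begin{proof}
Take $\alpha=1$, and use \eqref{eq:S3} and $\eta\ell^3\lesssim1$.
\end{proof}

\begin{remark}
Relative to \eqref{eq:old}, the corollary drops (S1) and (S2), widens the range of $\varepsilon$, removes two logarithms and gains a factor $\sqrt\pi$. The theorem gains more for smoother classifiers. A logistic classifier whose weight vector has norm $O(1/\sigma_s)$ has $G,L=O(1)$, whatever the data. For fixed $\pi$ and $s$, its guidance error is small once the conditional KL is below $1/d$, up to logarithms. The bound \eqref{eq:old} requires $1/d^2$.
\end{remark}

\subsection{Optimality of the guidance bound}

The next result tunes the sinusoidal example of \cite[Theorem~3.7]{sbw} to track every parameter.

\begin{theorem}\label{thm:guide-lb}
Let $d\ge1$, $s,L>0$, $\pi\le1/2$ and $\eta\le1/8$. Put $\Gamma=(1-\pi)e^{2\eta}/(1-\pi e^{2\eta})^2\in[1,6]$. There are bounded data and a smooth classifier with $\cK(s)\le\varepsilon^2$, $L(s)\le L$ and
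\[
\sigma_s^2\,\cE(s)\ge\sqrt{2/\Gamma}\;L\eta .
\]
Moreover $\sigma_s^2|\nabla\log\hat h_s|^2\le L$ and $\sigma_s^2|\Delta\log\hat h_s|\le2L$ everywhere.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:guide-lb}.
\end{proof}

Letting $\eta\to0$ and then $\pi\to0$ shows that $\sqrt2$ cannot be lowered in Theorem~\ref{thm:guide}. With $L=c(d+\log(1/\pi))$ and $R$ large, the example satisfies (S1)--(S3). Hence Corollary~\ref{cor:guide} is tight up to a numerical constant in this range of $\pi$ and $\eta$.

\subsection{Sampling error nearly linear in the conditional KL}

\begin{theorem}\label{thm:sample}
Let $T\ge1$, $\delta\in(0,1)$, and $\tau_k\le\kappa\min\{1,s_{k+1}\}$ with $\kappa\le1$. Assume the following.
\begin{enumerate}
\item The second moment $m_2=\E[|\fX_0|^2\mid Y=y]$ is finite.
\item The score estimates satisfy $\sum_{k<N}\tau_k\E_{p_{s_k}}|\hat S_k-\nabla\log p_{s_k}|^2\le\varepsilon_{\rm score}^2$.
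\item For each $k<N$, $\log\hat h_{s_k}$ is locally Lipschitz, $G(s_k)\le G$ and $\cK(s_k)\le\varepsilon^2\le\pi$.
\end{enumerate}
Put $\cT=T+\log(1/\delta)$ and $\cE_*=\max_{k<N}\sigma_{s_k}^2\cE(s_k)$. Then $\cE_*\lesssim H$, and
\[
\KL(q_\delta\,\|\,\hat q)\lesssim(d+m_2)e^{-2T}+\frac{\varepsilon_{\rm score}^2}{\pi}+\kappa d\,\cT
+\cT\Big(H\ell^3\,\frac{\varepsilon^2}{\pi}+\min\{1,\kappa H\ell\}\,\cE_*\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

\begin{remark}
The first three terms are the usual initialization, score and discretization errors. Girsanov's theorem alone would add $\cT\cE_*$ to them. Here $\cE_*$ carries a factor that vanishes with the step size. Under the hypotheses of Corollary~\ref{cor:guide}, the last parenthesis is $\widetilde O(d\eta^2+\kappa d^2\eta)$. If $d\eta\le1$, which includes every case where the bound of \cite{sbw} is small, the part $\kappa d^2\eta$ is absorbed by the discretization error up to logarithms.
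\end{remark}

\begin{remark}
Take standard Gaussian data, an independent binary label, and $\hat h_s(x)=\pi e^{a\sin(x_1/a)}$, which resembles the first counterexample in \cite[Theorem~3.1]{sbw}. As $a\to0$, the guidance MSE stays above $1/2$. Yet $G\le1$, so in the limit of small steps the classifier contributes only $\widetilde O(da^2)$ to the sampling error.
\end{remark}

\subsection{Optimality of the sampling bound}

\begin{theorem}\label{thm:sample-lb}
Let $\pi\le1/2$ and $\eta\le1$, and run \eqref{eq:sampler} with exact scores. In each case below there are data and smooth classifiers with $\cK(s)\le\varepsilon^2$ for all $s\in[\delta,T]$ and with the stated properties. Limits are along grids whose mesh tends to zero.
\begin{enumerate}
\item[(a)] If $d\ge C$, $\delta\le1/d$ and $T\ge\log(d/\eta)$: conditions \textup{(S1)--(S3)} hold, and $\liminf\KL(q_\delta\|\hat q)\ge c\min\{1,d\eta^2\}$.
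\item[(b)] If $G\ge C$, $\eta\le c$ and $T-\delta\ge1$: the data are standard Gaussian, $|\nabla\log\hat h_s|\le G$ everywhere, and $\liminf\KL(q_\delta\|\hat q)\ge c\min\{1,G^2\eta^2\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sample-lb}.
\end{proof}

\section{Conclusion}

At leading order, the worst-case guidance error is the square root of the conditional KL times the size of the classifier's Laplacian. The sampling error is nearly linear in the conditional KL, and requires only a bound on the gradient. Several points remain open. We have not shown that the remainder in Theorem~\ref{thm:guide}, or the logarithms and the term $\kappa H\ell\,\cE_*$ in Theorem~\ref{thm:sample}, are optimal. Theorem~\ref{thm:sample} also treats only unit guidance strength and uses one accuracy level for all times, whereas the sampling bound of \cite{sbw} allows larger strengths and varying accuracy.

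\appendix

\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:guide}}\label{app:guide}

Rescale space so that $\sigma_s=1$, and drop the index $s$. All expectations and norms are under $q$. Put
\[
f=\log h,\qquad \hat f=\log\hat h,\qquad S=\nabla\log q,\qquad \cL=\Delta+S\cdot\nabla .
\]
Since $q$ is smooth and positive, $\cL$ is essentially self-adjoint on $C_c^\infty(\R^d)\subset L^2(q)$ \cite[Section~3.2]{bgl}. Thus $C_c^\infty$ is a core for its closure, and every smooth $F$ with $F,\cL F\in L^2(q)$ lies in the domain.

\paragraph{The true posterior has little high-frequency content.}
Let $m=\lceil\ell\rceil$. By Lemma~\ref{lem:deriv}, $\Delta f$ is in the domain of $\cL^m$, and $\|\cL^m\Delta f\|_2\le(\Lambda/e)^{m+1}$ for $\Lambda=CH\ell^2$ with $C$ large. Let $\Pi$ be the spectral projection of $-\cL$ onto $[0,\Lambda]$. Then
\begin{equation}\label{eq:high}
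\|(I-\Pi)\Delta f\|_2\le\Lambda^{-m}(\Lambda/e)^{m+1}\le\Lambda\eta .
\end{equation}

\paragraph{Integration by parts.}
By Lemma~\ref{lem:basic}(a), $|S|^2$ and $|\nabla u|^2$ have $L^{2\ell}$ norm $O(H)$. In particular $\cE<\infty$. Markov's inequality gives $q(|S|^2>CH)\le e^{-2\ell}\le\eta^2$. Applying Lemma~\ref{lem:basic}(c) to this event gives
\begin{equation}\label{eq:drift}
\|S\cdot\nabla u\|_2^2\lesssim H\cE+H^2\eta^2 .
\end{equation}
Hence $-\cL u=\Delta\hat f-\Delta f-S\cdot\nabla u$ is in $L^2(q)$.

Let $w$ be $u$ clipped to $[-\beta,\beta]$, where $\beta=\alpha/4$. Then $\nabla w=\nabla u\,\one\{|u|<\beta\}$ almost everywhere. Integrating by parts against cutoffs $\psi(x/r)$ and letting $r\to\infty$ gives $\E[\nabla w\cdot\nabla u]=-\E[w\cL u]$. By Lemma~\ref{lem:basic}(b,c),
\begin{equation}\label{eq:ibp}
\cE\le-\E[w\cL u]+CH\eta^2/\beta^2 .
\end{equation}

\paragraph{Splitting the test function.}
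For $\phi\in C_c^\infty$ we have $|\E[\phi\cL u]|=|\E[\nabla\phi\cdot\nabla u]|\le\E[-\phi\cL\phi]^{1/2}\sqrt\cE$. The outer inequality extends to the domain of $\cL$, because $C_c^\infty$ is a core. Taking $\phi=\Pi w$ gives
\[
|\E[(\Pi w)\cL u]|\le\|w\|_2\sqrt{\Lambda\cE}.
\]
For the remaining part of $w$,
\[
|\E[(w-\Pi w)\cL u]|\le\|w\|_2\big(L+\|(I-\Pi)\Delta f\|_2+\|S\cdot\nabla u\|_2\big).
\]
Lemma~\ref{lem:basic}(b) gives $\|w\|_2\le\sqrt2e^{\beta/2}\eta$. Combining these bounds with \eqref{eq:high}--\eqref{eq:ibp},
\[
\cE\le\sqrt2e^{\beta/2}L\eta+C\eta\sqrt{\Lambda\cE}+C\Lambda\eta^2/\beta^2
\le\sqrt2e^{\beta/2}L\eta+\beta\cE+C'\Lambda\eta^2/\beta^2 .
\]
The theorem follows, since $e^{\beta/2}/(1-\beta)\le1+\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:guide-lb}}\label{app:guide-lb}

In all our lower bounds, $Y$ is binary and independent of $\fX_0$, so $h_s\equiv\pi$ and $q_s=p_s$. The function $z\mapsto\KL(\mathrm{Bern}(\pi)\|\mathrm{Bern}(\pi e^z))$ and its derivative vanish at $0$. Its second derivative is $\pi(1-\pi)e^z/(1-\pi e^z)^2$, which increases with $z$. So the function is at most $\pi\Gamma z^2/2$ for $|z|\le2\eta$. For the same reason,
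\begin{equation}\label{eq:bern}
\KL\big(\mathrm{Bern}(\pi)\,\|\,\mathrm{Bern}(\pi e^z)\big)\le3\pi z^2\qquad\text{for }|z|\le1/4,\ \pi\le1/2 .
\end{equation}

Take $\fX_0=0$ and $\hat h_s(x)=\pi\exp(a\sin(kx_1/\sigma_s))$, where $a=2\eta/\sqrt\Gamma\le1/4$ and $k^2=\sqrt2L/a$. Under $q_s$, the variable $Z_1=x_1/\sigma_s$ is standard Gaussian, so $\E\sin^2(kZ_1)\le1/2\le\E\cos^2(kZ_1)$. Therefore
\[
\cK(s)\le\frac{\pi\Gamma a^2}{4}=\varepsilon^2,\qquad L(s)\le\frac{ak^2}{\sqrt2}=L,\qquad
\sigma_s^2\cE(s)\ge\frac{a^2k^2}{2}=\sqrt{2/\Gamma}\,L\eta .
\]
The pointwise bounds follow from $a^2k^2\le L$ and $ak^2\le2L$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

We compare the sampler with the exact reverse process only at the ends of short blocks of steps. Averaging over the path inside a block lets us integrate by parts, which replaces $\nabla u_s$ by $u_s$.

We work conditionally on $Y=y$. The reversal $\bX_t=\fX_{T-t}$ is Markov and solves \cite{anderson}
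\[
\dd\bX_t=(\bX_t+2S_t)\,\dd t+\sqrt2\,\dd B_t,\qquad S_t=\nabla\log q_{T-t}(\bX_t).
\]
Martingales refer to the filtration of $\bX$. Write $X_k=\bX_{t_k}$ and $\Delta B_k=B_{t_{k+1}}-B_{t_k}$. We abbreviate $\sigma_{s_k},\lambda_{s_k},u_{s_k}$ to $\sigma_k,\lambda_k,u_k$, and we let $w_k$ be $u_k$ clipped to $[-1,1]$. Note that
\begin{equation}\label{eq:grid}
\tau_k\le2\kappa\sigma_{k+1}^2,\qquad 0\le\sigma_k^2-\sigma_{k+1}^2\le2\tau_k,\qquad
\sum_k\frac{\tau_k}{\sigma_k^2}\le\int_\delta^T\frac{\dd s}{\sigma_s^2}\lesssim\cT .
\end{equation}
Define the discretization error of step $k$ by
\[
\mathsf D_k=d\tau_k^2+\int_{t_k}^{t_{k+1}}\E|S_t-S_{t_k}|^2\,\dd t .
\]
Lemma~\ref{lem:disc} gives $\sum_k\mathsf D_k\lesssim\kappa d\cT$.

\paragraph{Step 1: change of measure.}
Let $C_1\ge1$ be the constant of Lemma~\ref{lem:basic}(a), so that $\cE_*\le C_1H$. The event $A_k=\{\sigma_k^2|\nabla u_k(X_k)|^2>eC_1H\}$ has probability at most $e^{-2\ell}\le\eta^2$. For $t\in[t_k,t_{k+1})$ put
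\begin{align*}
v(t)&=v_k=-\sqrt2\,\nabla u_k(X_k)\one_{A_k^c},\\
\tilde v(t)&=\sqrt2\,\big[(\hat S_k-\nabla\log p_{s_k})(X_k)+S_{t_k}-S_t-\nabla u_k(X_k)\one_{A_k}\big].
\end{align*}
By $q_s\le p_s/\pi$, Lemma~\ref{lem:basic}(c) and \eqref{eq:grid},
\begin{equation}\label{eq:resid}
\E\int_0^{t_N}|\tilde v|^2\,\dd t\lesssim\varepsilon_{\rm score}^2/\pi+\kappa d\cT+H\eta^2\cT .
\end{equation}

The sampler \eqref{eq:sampler} records the grid values of the SDE in which $S_t$ is replaced by $\hat S_k+\nabla\log\hat h_{s_k}$, evaluated at the start of the step. On each step, given the starting point, both SDEs have locally Lipschitz drift and do not explode. Girsanov's theorem, localized at exit times from balls, shows that their laws are equivalent. Given $X_a$, the density of the sampler's path law on $[t_a,t_b]$ relative to the exact one is
\[
D_{a,b}=\exp\Big(\int_{t_a}^{t_b}(v+\tilde v)\cdot\dd B-\frac12\int_{t_a}^{t_b}|v+\tilde v|^2\,\dd t\Big).
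\]
Both processes are Markov at grid times. For any partition of the grid into blocks $[t_a,t_b]$, data processing and the chain rule therefore give
\begin{equation}\label{eq:chain}
\KL(q_\delta\|\hat q)\le\KL\big(q_T\|\cN(0,I_d)\big)+\sum_{\rm blocks}\E\big[-\log\E[D_{a,b}\mid X_a,X_b]\big].
\end{equation}
By convexity, the first term is at most $\frac12[\lambda_T^2m_2+d(\sigma_T^2-1-\log\sigma_T^2)]\lesssim(d+m_2)e^{-2T}$.

Set $\vartheta=1/(64eC_1H\ell)$. By Jensen's inequality, the sum in \eqref{eq:chain} is at most $\frac12\E\int|v+\tilde v|^2\lesssim\cT\cE_*+\E\int|\tilde v|^2$. This proves the theorem when $\kappa>\vartheta/4$. From now on assume $\kappa\le\vartheta/4$.

\paragraph{Step 2: choice of blocks.}
Starting from an index $a$, put $\theta=\vartheta\sigma_a^2$, and let $b\le N$ be the largest index with $t_b-t_a\le\theta$. The next block starts at $b$. Every step after $t_a$ has length at most $2\kappa\sigma_a^2\le\theta/2$. So each block except the last has length at least $\theta/2$, and contributes at least $\vartheta/2$ to $\sum_k\tau_k/\sigma_k^2$. There are thus $O(H\ell\cT)$ blocks. Within a block, \eqref{eq:grid} and the definition of $A_k$ give
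\begin{equation}\label{eq:block}
\sigma_a^2/2\le\sigma_k^2\le\sigma_a^2,\qquad \theta|v_k|^2\le\frac1{16\ell},\qquad \theta H\le\sigma_a^2 .
\end{equation}

\paragraph{Step 3: reduction to a linear term.}
Fix a block. For $t\in[t_a,t_b]$, $a\le j\le b$ and $a\le k<b$, define
\[
M_t=\exp\Big(\int_{t_a}^tv\cdot\dd B-\frac12\int_{t_a}^t|v|^2\Big),\qquad
\Phi_j=\E[M_{t_j}\mid X_a,X_j],\qquad I_k=\frac{M_{t_{k+1}}}{M_{t_k}}-1 .
\]
Let $\chi=\max_j\|\Phi_j-1\|_2$, which is finite by \eqref{eq:block}. We have $M_{t_j}-1=\sum_{a\le k<j}M_{t_k}I_k$. Both $I_k$ and $X_j$ are functions of the path from $t_k$ onward. By the Markov property, $\E[M_{t_k}\mid X_a,(\bX_t)_{t\ge t_k}]=\Phi_k$. Hence
\[
\Phi_j-1=\E\Big[\sum_{a\le k<j}I_k+\sum_{a\le k<j}(\Phi_k-1)I_k\;\Big|\;X_a,X_j\Big].
\]
The second sum is a martingale, with second moment $\sum_k\E[(\Phi_k-1)^2(e^{\tau_k|v_k|^2}-1)]\le\chi^2/4$ by \eqref{eq:block}. It follows that
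\begin{equation}\label{eq:absorb}
\chi\le2\max_j\Big\|\E\Big[\sum_{a\le k<j}I_k\;\Big|\;X_a,X_j\Big]\Big\|_2 .
\end{equation}

\paragraph{Step 4: the linear term.}
Fix $j$, and let $k$ range over $a\le k<j$. Put
\[
r_k=\min\{t_k-t_a,\,t_j-t_k\},\qquad r_*=\max\{2\kappa\sigma_a^2,\,\eta^2\theta\},\qquad \zeta_k=X_{k+1}-\E[X_{k+1}\mid X_k].
\]
Let $\mathcal I=\{k:r_k\ge r_*\}$. Since $\tau_k\le r_*$, the steps outside $\mathcal I$ have total length at most $3r_*$. With $\nabla w_k$ evaluated at $X_k$, write
\begin{align*}
\sum_kI_k={}&\underbrace{\sum_k(I_k-v_k\cdot\Delta B_k)}_{\rm(i)}
+\underbrace{\sum_{k\notin\mathcal I}v_k\cdot\Delta B_k}_{\rm(ii)}
+\underbrace{\sum_{k\in\mathcal I}v_k\cdot\Big(\Delta B_k-\frac{\zeta_k}{\sqrt2}\Big)}_{\rm(iii)}\\
&+\underbrace{\sum_{k\in\mathcal I}\Big(\frac{v_k}{\sqrt2}+\nabla w_k\Big)\cdot\zeta_k}_{\rm(iv)}
-\underbrace{\sum_{k\in\mathcal I}\nabla w_k\cdot\zeta_k}_{\rm(v)} .
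\end{align*}
Each of (i)--(iv) is a sum of martingale differences. For these we discard the conditioning in \eqref{eq:absorb} and add second moments.

(i) With $x=\tau_k|v_k|^2$, the $k$th summand has conditional second moment $e^x-1-x\le x^2$. Now $x\le\tau_k/\theta$ and $\E x\lesssim\kappa\cE_*$. The total is $O(\kappa\cE_*)$.

(ii) The second moment is $O(r_*\cE_*/\sigma_a^2)=O(\kappa\cE_*+\eta^2)$, because $\vartheta\cE_*\le1$.

(iii) The vector $\zeta_k-\sqrt2\Delta B_k$ is the integral over the step of $\bX_t+2S_t$ minus its conditional mean given $X_k$. Also $\E|\bX_t-e^{t-t_k}X_k|^2=d(e^{2(t-t_k)}-1)\lesssim d\tau_k$. The conditional mean is the best $L^2$ approximation by a function of $X_k$, so Cauchy--Schwarz gives $\E|\zeta_k-\sqrt2\Delta B_k|^2\lesssim\tau_k\mathsf D_k$. Since $\tau_k|v_k|^2\le1$, the total is $O(\sum_k\mathsf D_k)$.

(iv) The vector $v_k/\sqrt2+\nabla w_k$ has length at most $|\nabla u_k|$. It vanishes outside $A_k\cup\{|u_k|\ge1\}$, which has probability $O(\eta^2)$ by Lemma~\ref{lem:basic}(b). We use the expression for $\zeta_k$ in Lemma~\ref{lem:step}(a), followed by Lemma~\ref{lem:basic}(a,c). The $k$th summand then has second moment at most
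\[
C\eta^2\big(\tau_kH/\sigma_k^2+\tau_k^2H^2/\sigma_k^4\big).
\]
By \eqref{eq:block}, the total is $O(\eta^2)$.

(v) Here we keep the conditioning. For $k\in\mathcal I$ and $t\in[t_k,t_{k+1}]$, we have $2r_k\ge\max\{r_*,\min(t-t_a,t_j-t)\}$. Lemma~\ref{lem:step}(b) and $r_*\ge\eta^2\theta$ therefore give
\[
\big\|\E[{\rm(v)}\mid X_a,X_j]\big\|_2\lesssim\eta\sum_{k\in\mathcal I}\frac{\tau_k}{r_k}
\lesssim\eta\int_0^\theta\frac{\dd r}{\max\{r_*,r\}}\lesssim\ell\eta .
\]

Substituting these five bounds in \eqref{eq:absorb} gives
\begin{equation}\label{eq:chi}
\chi^2\lesssim\ell^2\eta^2+\kappa\cE_*+\sum_{a\le k<b}\mathsf D_k .
\end{equation}

\paragraph{Step 5: return to KL divergence.}
Let $\varsigma$ be the first time $M$ leaves $(1/2,2)$, capped at $t_b$. By \eqref{eq:block}, leaving requires the martingale $\int v\cdot\dd B$ to reach absolute value $1/2$, while its quadratic variation is at most $1/(16\ell)$. The exponential martingale inequality gives $\PP(\varsigma<t_b)\le2e^{-2\ell}\le\eta^2$.

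Put $\bar\Phi=\E[M_\varsigma\mid X_a,X_b]\in[1/2,2]$, $\bar v=v\one\{t\le\varsigma\}$ and $z=v+\tilde v-\bar v$. With integrals over the block, let
\[
Q=\int|z|^2\,\dd t,\qquad \Xi=\int z\cdot(\dd B-\bar v\,\dd t).
\]
We have $\E(M_{t_b}-M_\varsigma)^2\le4(e^{1/16}-1)\PP(\varsigma<t_b)\le\eta^2$. Thus
\begin{equation}\label{eq:stop}
\|\bar\Phi-1\|_2\le\chi+\eta,\qquad \E Q\le2\,\E\int|\tilde v|^2\,\dd t+\eta^2 .
\end{equation}
Let $\bar\E$ denote expectation under the probability measure with density $M_\varsigma\le2$. Under this measure $B-\int\bar v\,\dd t$ is a Brownian motion, so $\bar\E\,\Xi=0$ and $\bar\E\,\Xi^2=\bar\E Q\le2\E Q$. Since $D_{a,b}=M_\varsigma e^{\Xi-Q/2}$, conditional Jensen under $\bar\E$ gives
\begin{align*}
\E\big[-\log\E[D_{a,b}\mid X_a,X_b]\big]
&\le\E[-\log\bar\Phi]+\bar\E\big[(Q/2-\Xi)/\bar\Phi\big]\\
&=\E[\bar\Phi-1-\log\bar\Phi]+\bar\E\big[Q/(2\bar\Phi)\big]+\bar\E\big[\Xi\,(1-1/\bar\Phi)\big]\\
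&\lesssim\|\bar\Phi-1\|_2^2+\E Q .
\end{align*}
Insert \eqref{eq:stop} and \eqref{eq:chi}, and sum over the $O(H\ell\cT)$ blocks in \eqref{eq:chain}. With \eqref{eq:resid} and Lemma~\ref{lem:disc}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sample-lb}}\label{app:sample-lb}

As in Appendix~\ref{app:guide-lb}, the label is independent of the data. In both constructions, the drift of
\begin{equation}\label{eq:limit}
\dd X_t=\big(X_t+2\nabla\log q_{T-t}(X_t)+2\nabla\log\hat h_{T-t}(X_t)\big)\dd t+\sqrt2\,\dd B_t,\qquad X_0\sim\cN(0,I_d),
\end{equation}
is smooth and uniformly Lipschitz in space on $[0,T-\delta]$. As the mesh tends to zero, $\hat q$ therefore converges weakly to the law $\bar q$ of $X_{T-\delta}$. By lower semicontinuity, it suffices to bound $\KL(q_\delta\|\bar q)$ from below.

\paragraph{Part (a): data distribution.}
Let $\mu$ be uniform on $\{\pm1\}^d$ and $n=\lfloor d/8\rfloor$. For each $i\in\{n+1,\dots,2n\}$, draw $2^i$ independent codewords from $\mu$ and give each the mass $2^{-i}/n$. Call the resulting probability measure $\nu$, and let $\fX_0\sim(\mu+\nu)/2$. Let $\mu_s,\nu_s$ be the noised densities, and put $\varphi_s=\nu_s/(\mu_s+\nu_s)$. We claim that for large $d$, some choice of codewords satisfies
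\begin{equation}\label{eq:thin}
q_s(0.8\le\varphi_s\le0.9)\le30/n\qquad\text{for all }s\in[\delta,T].
\end{equation}

Fix $s$ and $x$. The ratio $\nu_s(x)/\mu_s(x)$ has mean one and is a sum of independent nonnegative terms, one for each codeword. A term at level $i$ is distributed as $2^{-i}W$, where $\E W=1/n$ and the law of $W$ does not depend on $i$. Truncate the terms at one, and use a union bound and Chebyshev's inequality. This gives
\[
\PP\big(\nu_s(x)>3\mu_s(x)\big)\le\E\sum_i2^i\min\{1,4^{-i}W^2\}\le4\E W=4/n .
\]
Let $A_s(\beta)=\int(\nu_s-\beta\mu_s)_+\in[0,1]$. It is continuous in $s$, and nonincreasing in $s$ by data processing. Also
\[
\mu_s(\nu_s\ge4\mu_s)\le A_s(3)-A_s(4)\le\mu_s(\nu_s>3\mu_s).
\]
Split $[\delta,T]$ into at most $n$ intervals $[s',s'']$ on each of which $\E A_s(3)$ varies by at most $1/n$. On such an interval, $A_s(3)-A_s(4)\le A_{s'}(3)-A_{s''}(4)$, and the right side has mean at most $5/n$. Replacing one codeword changes it by at most twice the mass of that codeword. By the Efron--Stein inequality, its variance is at most $2^{1-n}$. So with probability at least $1-n^32^{1-n}>0$, we have $\mu_s(\nu_s\ge4\mu_s)\le6/n$ for all $s\in[\delta,T]$. On the set in \eqref{eq:thin}, $4\mu_s\le\nu_s\le9\mu_s$ and hence $q_s\le5\mu_s$. This proves the claim.

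\paragraph{Part (a): classifier construction.}
Fix a nonzero smooth $\Psi:\R\to[0,1]$ supported in $[0.8,0.9]$. Set
\[
\hat h_s=\pi e^{a\Psi(\varphi_s)},\qquad a=c_1\min\{1,\sqrt d\,\eta\},
\]
with $c_1$ a small constant. By \eqref{eq:bern} and \eqref{eq:thin}, $\cK(s)\le90\pi a^2/n\le\varepsilon^2$.

Condition (S1) holds with $R=\sqrt d$. The function $\varphi_s$ is the exact posterior probability of the component $\nu$, whose prior is $1/2$. By \cite[Lemma~B.1 and Corollary~B.7]{sbw}, exact posteriors satisfy (S2) and (S3), here with $(\nu_s,1/2)$ in place of $(q_s,\pi)$. The chain rule gives
\[
|\nabla\log\hat h_s|\lesssim a|\nabla\log\varphi_s|,\qquad
|\Delta\log\hat h_s|\lesssim a\big(|\Delta\log\varphi_s|+|\nabla\log\varphi_s|^2\big).
\]
Both left sides vanish outside the set $\{q_s\le\nu_s\}$. Thus $\hat h_s$ satisfies (S2) and (S3) for small $c_1$.

\paragraph{Part (a): sampling error.}
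As a posterior probability, $\varphi_{T-t}$ is annihilated by $\partial_t+\Delta+(x+2\nabla\log q_{T-t})\cdot\nabla$. Let $F(z)=\int_0^ze^{-2a\Psi}$, so that $F''+2a\Psi'F'=0$. By It\^o's formula, $F(\varphi_{T-t}(X_t))$ is a bounded martingale under \eqref{eq:limit}. The function $F$ is $1$-Lipschitz with $F(1/2)=1/2$. By convexity and Pinsker's inequality, $\mu_T$ and $\nu_T$ are within total variation distance $C\sqrt d\,e^{-T}\le C\eta/\sqrt d$ of $\cN(0,I_d)$. Therefore
\[
\E_{\bar q}F(\varphi_\delta)=\E_{\cN(0,I_d)}F(\varphi_T)\ge\tfrac12-C\eta/\sqrt d .
\]

On the other hand, $F(z)\le z-c\,a\,\one\{z\ge0.9\}$ on $[0,1]$, and $\E_{q_\delta}\varphi_\delta=1/2$. Let $\mathcal B$ be the set of $x$ whose sign vector is a codeword. For large $d$ and $\delta\le1/d$,
\[
\nu_\delta(\varphi_\delta<0.9)\le\nu_\delta(\mathcal B^c)+9\mu_\delta(\mathcal B)\le d\,e^{-\lambda_\delta^2/(2\sigma_\delta^2)}+9\cdot2^{2n+1-d}\le\tfrac12 .
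\]
So $\E_{q_\delta}F(\varphi_\delta)\le\frac12-ca/4$. Since $a\ge c_1\eta$ and $0\le F(\varphi_\delta)\le1$, the total variation distance between $q_\delta$ and $\bar q$ is at least $ca/8$ for large $d$. Pinsker's inequality proves (a).

\paragraph{Part (b).}
Take $\fX_0\sim\cN(0,I_d)$, so that $q_s=\cN(0,I_d)$ for all $s$. Put $a=\eta/2$, $g=\min\{G,1/a\}$ and $k=g/a$. Use the travelling wave
\[
\hat h_{T-t}(x)=\pi\exp\big(a\sin(kx_1-k^2t)\big).
\]
Then $|\nabla\log\hat h_s|\le g\le G$, and $\cK(s)\le\varepsilon^2$ by \eqref{eq:bern}. The hypotheses make $a$ small and $g$ large. The first coordinate $U$ of \eqref{eq:limit} solves
\[
\dd U=(-U+2g\cos\Theta)\,\dd t+\sqrt2\,\dd B,\qquad\Theta=kU-k^2t .
\]
Let $F_1(z)=\cos z+\sin z$, so that $F_1''-F_1'=-2\cos z$ and $2F_1'\cos z=1+\cos2z-\sin2z$. Let $F_2$ be a trigonometric polynomial with $F_2''-F_2'=\sin2z-\cos2z$. Put $F=F_1+aF_2$ and $\tilde U=U+gk^{-2}F(\Theta)$, so that $|\tilde U-U|\lesssim a^2$. It\^o's formula gives
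\[
\dd\tilde U=\big[-U(1+aF'(\Theta))+ag+2a^2gF_2'(\Theta)\cos\Theta\big]\dd t+\sqrt2\,(1+aF'(\Theta))\,\dd B .
\]
Since $ag\le1$, the drift is $-\tilde U+ag+O(a(1+|\tilde U|))$. For small $a$ this first gives $\sup_t\E\tilde U_t^2\lesssim1$, and then $\frac{\dd}{\dd t}\E\tilde U_t=-\E\tilde U_t+ag+O(a)$. As $T-\delta\ge1$ and $g$ is large, we get $\E U_{T-\delta}\ge ag/2$. By Cauchy--Schwarz,
\[
(ag/2)^2\le\big(\E_{\bar q}x_1-\E_{q_\delta}x_1\big)^2\le2\big(\E_{\bar q}x_1^2+\E_{q_\delta}x_1^2\big)\int(\sqrt{\bar q}-\sqrt{q_\delta})^2\lesssim\KL(q_\delta\|\bar q).
\]
This proves (b), since $ag=\min\{G\eta/2,1\}$. \qed

\section{Supporting lemmas}\label{app:lemmas}

We state the lemmas first and then prove them in order.

\begin{lemma}\label{lem:basic}
Suppose $\cK(s)\le\varepsilon^2\le\pi$ and $G(s)\le G$. In \textup{(a)} and \textup{(b)}, norms are under $q_s$.
\begin{enumerate}
\item[(a)] Both $\sigma_s^2|\nabla\log q_s|^2$ and $\sigma_s^2|\nabla u_s|^2$ have $L^{2\ell}$ norm at most $C_1H$, for a numerical constant $C_1$.
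\item[(b)] If $w$ is $u_s$ clipped to $[-\beta,\beta]$, with $0<\beta\le1$, then $\|w\|_2^2\le2e^\beta\eta^2$. Hence $q_s(|u_s|\ge\beta)\le6\eta^2/\beta^2$.
\item[(c)] If $0\le U\le1$ and $\E U\le K\eta^2$ with $K\ge1$, then $\E|UQ|\le e^2K\eta^2\|Q\|_\ell$ for every random variable $Q$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:deriv}
In the notation of Appendix~\ref{app:guide}, for every integer $m\ge0$ and $K=2m+2$,
\[
\|\cL^m\Delta f\|_{L^2(q)}\le\big(CK^2(d+K+\log(1/\pi))\big)^{m+1}.
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $(\xi_i,F_i,U_i)$, $i\le d$, be independent copies of a centered Gaussian vector, in which $\xi_i$ and $F_i$ are independent standard Gaussians and $U_i$ is a vector. Suppose $\omega^2=\mathrm{Var}(\xi_1\mid U_1)>0$. If $W$ is locally Lipschitz and $W(\xi),\nabla W(\xi)\in L^2$, then
\[
\big\|\E[\nabla W(\xi)\cdot F\mid U]\big\|_2\le\sqrt2\,\|W(\xi)\|_2/\omega .
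\]
\end{lemma}

The last two lemmas use the notation of Appendix~\ref{app:sample}. The second is a version of \cite[Lemma~2]{benton}.

\begin{lemma}\label{lem:step}
Let $\xi_k=(X_k-\lambda_k\fX_0)/\sigma_k$ and $V_k=\xi_k-\E[\xi_k\mid X_k]$.
\begin{enumerate}
\item[(a)] We have $\||V_k|^2\|_{2\ell}\lesssim H$. For a standard Gaussian $F_k$ independent of $(\fX_0,X_k)$,
\[
\zeta_k=\frac{\sigma_{k+1}}{\sigma_k}\sqrt{1-e^{-2\tau_k}}\;F_k-\frac{2\sinh\tau_k}{\sigma_k}\,V_k .
\]
\item[(b)] In a block, for $a<k<j\le b$, we have $\|\E[\nabla w_k(X_k)\cdot\zeta_k\mid X_a,X_j]\|_2\lesssim\eta\,\tau_k/r_k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:disc}
$\sum_{k<N}\mathsf D_k\lesssim\kappa d\,\cT$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) For $K\ge1$, let $\rho_p(x)=\E[|Z|^K\mid\fX_s=x]^{1/K}$, and define $\rho_q$ by conditioning also on $Y=y$. Let $n\ge K$ and $n'=n+\log(1/\pi)$. Jensen's inequality and $q_s\le p_s/\pi$ give
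\begin{equation}\label{eq:rho}
\max\{\|\rho_p\|_{L^n(q_s)},\|\rho_q\|_{L^n(q_s)}\}\le\pi^{-1/n'}\|Z\|_{n'}\lesssim\sqrt{d+n+\log(1/\pi)} .
\end{equation}
For $K=1$, Tweedie's formula gives $\sigma_s|\nabla\log p_s|\le\rho_p$ and $\sigma_s|\nabla\log q_s|\le\rho_q$. Now take $n=4\ell$ and use $\nabla u_s=\nabla\log q_s-\nabla\log p_s-\nabla\log\hat h_s$.

(b) A KL divergence between label distributions $P,Q$ is the sum over labels of the nonnegative terms $P\log(P/Q)-P+Q$. Keeping only the label $y$ gives $\cK(s)\ge\pi\E_{q_s}\phi(u_s)$, where $\phi(u)=u-1+e^{-u}$. On $[-\beta,\beta]$ we have $\phi(u)\ge e^{-\beta}u^2/2$. Since $\phi$ increases away from $0$, it follows that $w^2\le2e^\beta\phi(u_s)$.

(c) By H\"older's inequality, $\E|UQ|\le(\E U)^{1-1/\ell}\|Q\|_\ell$. Also $\eta^{-2/\ell}\le e^2$. \qed

\subsection{Proof of Lemma~\ref{lem:deriv}}

For a tensor $A$, let $\|A\|_*$ be the infimum of $\sum_i\prod_j|a_{ij}|$ over representations $A=\sum_i\bigotimes_ja_{ij}$. This norm is invariant under permutations of indices and submultiplicative under tensor products. It bounds every complete contraction of $A$, and $\|I_d\|_*=d$.

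Let $\rho=\max\{\sqrt d,\rho_p,\rho_q\}$, with $\rho_p,\rho_q$ as above for this $K$. For $r\in\{p,q\}$ we have
\[
r(x+z)/r(x)=e^{-|z|^2/2}\,\E_r[e^{-z\cdot Z}\mid x],
\]
where $\E_r[\,\cdot\mid x]$ is the corresponding posterior expectation. So $\nabla^k\log r$ is the $k$th posterior cumulant of $-Z$, minus $I_d$ when $k=2$. For $j\le K$, the $j$th posterior moment tensor has norm at most $\rho^j$. In the moment--cumulant formula, the absolute coefficients sum to at most the number of ordered set partitions, which is at most $2^{k-1}k!$. Since $f=\log\pi+\log q-\log p$, we obtain
\begin{equation}\label{eq:cum}
\max\{\|\nabla^k\log q\|_*,\ \|\nabla^kf\|_*\}\le k!\,(2\rho)^k,\qquad1\le k\le K .
\end{equation}

Consider a product $\nabla^{k_0}f\otimes\nabla^{k_1}\log q\otimes\dots\otimes\nabla^{k_n}\log q$ with all $k_i\ge1$. Give it order $J=\sum_ik_i$ and weight $\prod_ik_i!$. One derivative turns it into a sum of products of order $J+1$, and multiplies the total weight by $\sum_i(k_i+1)\le2J$. Hence $\cL$ maps a complete contraction of order $J$ to a sum of complete contractions of order $J+2$. It multiplies the total weight by at most $4J(J+1)+2J\le4(J+1)(J+2)$.

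The function $\Delta f$ has order $2$ and weight $2$. So $\cL^m\Delta f$ has order $K$ and total weight at most $4^mK!$. By \eqref{eq:cum}, $|\cL^m\Delta f|\le4^mK!\,(2\rho)^K\le(4K\rho)^K$. Apply \eqref{eq:rho} with $n=2K$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

Polynomials are dense in the Gaussian Sobolev space, so we may assume that $W$ is a polynomial. Let $W_n$ be its Hermite component of degree $n$. Put $\xi^\alpha=\xi\cos\alpha+F\sin\alpha$ and $P(\alpha)=\E[W(\xi^\alpha)\mid U]$. The quantity to bound is $\|P'(0)\|_2$.

Take two copies of $(\xi,F)$ that are conditionally independent given $U$. Mehler's formula gives
\[
\E[P(\alpha)P(\alpha')]=\sum_n\|W_n\|_2^2\,\varrho(\alpha,\alpha')^n,\qquad
\varrho(\alpha,\alpha')=\E\big[\E[\xi_1^\alpha\mid U]\,\E[\xi_1^{\alpha'}\mid U]\big].
\]
At $(0,0)$ we have $\varrho=1-\omega^2$ and $\partial_\alpha\partial_{\alpha'}\varrho=\|\E[F_1\mid U]\|_2^2\le1$. Since $\E[F_1\xi_1]=0$, both first derivatives equal $-\E[F_1(\xi_1-\E[\xi_1\mid U])]$, which is at most $\omega$ in absolute value. Therefore
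\[
\omega^2\|P'(0)\|_2^2\le\sum_n\|W_n\|_2^2\big[n\omega^2(1-\omega^2)^{n-1}+n(n-1)\omega^4(1-\omega^2)^{n-2}\big].
\]
The bracket equals $\PP(N_n=1)+2\PP(N_n=2)\le2$, where $N_n\sim\mathrm{Binomial}(n,\omega^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

The $\xi_k$ are standard Gaussian vectors independent of $\fX_0$. They form a Markov chain with independent coordinates. For $k\le j$, the correlation of matching coordinates of $\xi_k$ and $\xi_j$ is
\[
\varrho_{kj}=e^{-(t_j-t_k)}\frac{\sigma_j}{\sigma_k},\qquad\text{so that}\qquad 1-\varrho_{kj}^2=\frac{1-e^{-2(t_j-t_k)}}{\sigma_k^2}.
\]
For $k<j$, the vector $F_{kj}=(\xi_j-\varrho_{kj}\xi_k)/(1-\varrho_{kj}^2)^{1/2}$ is standard Gaussian and independent of $(\fX_0,\xi_0,\dots,\xi_k)$.

(a) Put $F_k=F_{k,k+1}$. In $X_{k+1}=\lambda_{k+1}\fX_0+\sigma_{k+1}\xi_{k+1}$, substitute $\lambda_{k+1}\fX_0=e^{\tau_k}(X_k-\sigma_k\xi_k)$ and express $\xi_{k+1}$ through $\xi_k$ and $F_k$. This gives
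\[
X_{k+1}=e^{\tau_k}X_k-\frac{2\sinh\tau_k}{\sigma_k}\,\xi_k+\frac{\sigma_{k+1}}{\sigma_k}\sqrt{1-e^{-2\tau_k}}\;F_k .
\]
Subtracting the conditional mean given $X_k$ proves the formula. By Jensen's inequality, $\||V_k|^2\|_{2\ell}\le4\||\xi_k|^2\|_{2\ell}\lesssim d+\ell$.

(b) By Jensen's inequality, we may condition on the larger $\sigma$-field $\cH=\sigma(\fX_0,\xi_a,\xi_j)$. Given $\cH$, the vector $\xi_k$ is Gaussian with some mean $\bar\xi$ and covariance $\omega^2I_d$, where
\[
\omega^{-2}=\frac1{1-\varrho_{ak}^2}+\frac{\varrho_{kj}^2}{1-\varrho_{kj}^2}\lesssim\frac{\sigma_a^2}{r_k}.
\]
Put $W(\xi)=w_k(\lambda_k\fX_0+\sigma_k\xi)$. Then $\nabla w_k(X_k)=\nabla W(\xi_k)/\sigma_k$ and $|W|\le1$, and $\E W(\xi_k)^2\le6\eta^2$ by Lemma~\ref{lem:basic}(b). By part (a) and \eqref{eq:block}, it suffices to prove
\begin{equation}\label{eq:two}
\big\|\E[\nabla W(\xi_k)\cdot F_k\mid\cH]\big\|_2\lesssim\frac{\eta\,\sigma_a\sqrt{\tau_k}}{r_k},\qquad
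\big\|\E[\nabla W(\xi_k)\cdot V_k\mid\cH]\big\|_2\lesssim\frac{\eta\,\sigma_a^2}{r_k}.
\end{equation}

For the first bound, Gaussian regression gives $\E[F_k\mid\cH,\xi_k]=\beta F_{kj}$, where
\[
\beta=\varrho_{k+1,j}\Big(\frac{1-\varrho_{k,k+1}^2}{1-\varrho_{kj}^2}\Big)^{1/2}\lesssim\sqrt{\tau_k/r_k}.
\]
Apply Lemma~\ref{lem:gauss} conditionally on $\fX_0$, with $\xi=\xi_k$, $F=F_{kj}$ and $U=(\xi_a,\xi_j)$. The resulting bound is $O(\beta\eta/\omega)$, as required.

For the second bound, fix $\fX_0$ and regard $V_k$ as a function of $\xi_k$. Differentiating Tweedie's formula shows that its Jacobian is $\Sigma=\mathrm{Cov}(\xi_k\mid X_k)$. Let $J=\omega^{-2}(\xi_k-\bar\xi)\cdot V_k-\mathrm{Tr}\,\Sigma$. Gaussian integration by parts, given $\cH$, yields
\[
\E[\nabla W\cdot V_k\mid\cH]=\E[WJ\mid\cH],\qquad
\E[J^2\mid\cH]=\E\big[\omega^{-2}|V_k|^2+\mathrm{Tr}(\Sigma^2)\mid\cH\big].
\]
Here $\mathrm{Tr}(\Sigma^2)\le\E[|\xi_k|^2\mid X_k]^2$. Thus $\|\E[J^2\mid\cH]\|_\ell\lesssim H\omega^{-2}+H^2\lesssim\sigma_a^4/r_k^2$, because $H\le\sigma_a^2/\theta\le\sigma_a^2/r_k$. Conditional Cauchy--Schwarz and Lemma~\ref{lem:basic}(c), with $U=\E[W^2\mid\cH]$ and $Q=\E[J^2\mid\cH]$, complete the proof of \eqref{eq:two}. \qed

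\subsection{Proof of Lemma~\ref{lem:disc}}

For $t'<t$, the vector $\bX_{t'}$ equals $e^{t'-t}\bX_t$ plus independent Gaussian noise. Hence $S_{t'}=e^{t-t'}\E[S_t\mid\bX_{t'}]$, and $e^tS_t$ is a martingale. Put $J_k=\E|S_{t_k}|^2$, which is at most $d/\sigma_k^2$ by Tweedie's formula. For $t\in[t_k,t_{k+1}]$,
\[
0\le\E|S_t-S_{t_k}|^2\le e^{2\tau_k}J_{k+1}+(1-2e^{-\tau_k})J_k\le J_{k+1}-J_k+Cd\tau_k/\sigma_{k+1}^2 .
\]
By \eqref{eq:grid},
\[
\mathsf D_k\le2\kappa\sigma_{k+1}^2(J_{k+1}-J_k)+C\kappa d\tau_k
\le2\kappa(\sigma_{k+1}^2J_{k+1}-\sigma_k^2J_k)+C'\kappa d\tau_k/\sigma_k^2 .
\]
The first term telescopes to at most $2\kappa d$, and the second sums to $O(\kappa d\cT)$. \qed

\end{document}
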